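# How Much Can Be Squeezed? Sharp Limits on Learning All Arms in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a linear contextual bandit can predict the rewards of all $N$ arms while acting greedily on its own estimate. Accuracy is measured by the cumulative max-residual, through which Kim, Paik and Oh (2023) derive an $O(\sqrt{dT\log T})$ regret bound for `HyRan Bandit`. We show that this algorithm can have regret $T$ under their assumptions, and that no other estimator repairs the argument. For every context distribution, we characterize the locally minimax max-residual up to absolute constants. One algorithm attains it without knowing the distribution. The worst-case rate is $(d\min\{d,\log N\})^{1/3}T^{2/3}$. With conditionally i.i.d. arms, the claimed rate is attainable for $N=2$. For $N\ge3$ new exponents appear, and the eventual coefficient of $\sqrt T$ is exponential in $N$.

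## 1 INTRODUCTION

In a linear contextual bandit, a learner sees $N$ feature vectors in $\mathbb R^d$, selects one, and observes a noisy linear reward. The other vectors come without rewards, and it is natural to ask how much can be gained from them.

Kim, Paik and Oh (2023), henceforth KPO, propose an ambitious answer. Their `HyRan Bandit` acts greedily on a randomized estimator that imputes the missing rewards. Their analysis bounds the regret of a round by twice the *max-residual*, the largest prediction error among the current arms. It then bounds the sum of max-residuals by $O(\sqrt{dT\log T})$, using a self-normalized inequality for the Gram matrix of all arms. The contexts are only assumed bounded and i.i.d. over rounds, with average second moment at least $\phi^2I$.

An accurate estimate, however, may stop selecting the arms needed to make it more accurate. This leads to our question.

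*How small can the cumulative max-residual be for a learner that acts greedily on its estimate?*

Our main contributions are the following.

- We give an instance satisfying the assumptions of KPO on which `HyRan Bandit` has regret exactly $T$ (Proposition 5.1).
- We answer the question for every context distribution. The locally minimax value is $T$ times the value of an explicit design problem, up to constants independent of $d$, $N$, $\phi$ and the distribution (Theorems 5.2 and 5.3).
- We show that the value is of order $\sqrt T$ exactly when the optimal arms span $\mathbb R^d$, and we find the sharp worst-case rate (Theorems 5.4 and 5.5). Consequently, no greedy learner satisfies the self-normalized bound of KPO.
- For conditionally i.i.d. arms, we find the dependence on $d$, $\phi$ and $T$ (Theorem 5.7). It has three regimes when $N\ge4$. The only logarithmic gap is a factor $\log d$ at $N=3$.

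## 2 RELATED WORKS

Regret $\tilde O(\sqrt{dT})$, with logarithmic dependence on $N$, is attained by phased algorithms (Chu et al., 2011; Li et al., 2019). They do not try to estimate clearly inferior arms accurately, so our lower bounds do not conflict with them.

The closest work concerns the trade-off between regret and estimation. Simchi-Levi and Wang (2023) show that, in multi-armed bandits, the worst-case product of regret and squared error is of constant order. Duan et al. (2024) study sparse contextual models. Two recent preprints treat the dependence on $T$ in linear contextual bandits (arXiv:2510.19119), and multi-armed and continuous-action linear bandits (arXiv:2612.06557). The exponent $2/3$ is expected from this literature. To our knowledge, the characterization for every context distribution, the sharp dependence on $d$ and $N$, and the rates in Theorem 5.7 are new.

Acting greedily can cause incomplete learning (Keskin and Zeevi, 2018), which diverse contexts can prevent (Bastani et al., 2021; Kim and Oh, 2024). The spanning condition in Theorem 5.4 is due to Hao et al. (2020), who used it to obtain bounded regret.

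Our algorithm builds on two known ideas. Gaussian width was used as a design criterion by Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Designs were learned from past context sets by Ruan et al. (2021) and Zanette et al. (2021).

## 3 LINEAR CONTEXTUAL BANDIT PROBLEM

Let $d,N\ge2$. Before round $t$, the learner computes an estimate $\widehat\beta_{t-1}$ from the past and its private randomness. It then sees a *menu* $\mathcal X_t=(X_{1,t},\dots,X_{N,t})$, selects $a_t$, and observes $Y_t=X_{a_t,t}^\top\beta^*+\eta_{a_t,t}$. Its regret and cumulative max-residual are
$$
R(T)=\sum_{t\le T}\max_i\,(X_{i,t}-X_{a_t,t})^\top\beta^*,\qquad
M(T)=\sum_{t\le T}\max_i\big|X_{i,t}^\top(\widehat\beta_{t-1}-\beta^*)\big|.
$$

Write $X(\theta)$ for the context in a menu that maximizes $X_i^\top\theta$, with ties going to the lowest index. Positive rescaling of $\theta$ does not change it. A learner is *greedy* if it always selects $X(\widehat\beta_{t-1})$, in which case $R(T)\le2M(T)$. The estimator is unrestricted, so this class contains `HyRan Bandit` and linear Thompson sampling.

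Throughout, $\ell=\min\{d,\log(2N)\}$ and $g\sim\mathcal N(0,I_d)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 PROPOSED METHODS

### 4.1 The Design Value

For a menu distribution $P$, define
$$
\|y\|_P=\mathbb E\max_i|X_i^\top y|,\qquad W(A)=\mathbb E\|A^{-1/2}g\|_P,
$$
with $W(A)=\infty$ for singular $A$. Thus $W(A)$ is the expected max-residual of a Gaussian error with precision $A$.

A *design* $\mu$ is a distribution of estimates. Its information is $\Sigma_\mu=\mathbb E[X(\theta)X(\theta)^\top]$, where $\theta\sim\mu$ is independent of the menu. The *design value* is
$$
v_n(\beta)=\inf_\mu\Big\{\int\|\theta-\beta\|_P\,d\mu(\theta)+W(n\Sigma_\mu)\Big\}.
$$
The first term, the *cost*, is the error introduced deliberately in order to explore. The second is the statistical error left after $n$ rounds.

To cover learners that are not greedy, let $\nu$ be any randomized rule for selecting an arm from a menu. Write $\Sigma_\nu$ for its information and $r_\beta(\nu)$ for its expected one-round regret. Its cost is $r_\beta(\nu)/2$, and
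$$
u_n(\beta)=\inf_\nu\big\{r_\beta(\nu)/2+W(n\Sigma_\nu)\big\}\le v_n(\beta).
$$
Both costs, and hence both values, are 1-Lipschitz in $\beta$ for $\|\cdot\|_P$.

### 4.2 `MenuDesign` Algorithm

Let $\gamma_n=C_0d\log(2Nn)$, and let $C_0,\kappa$ be sufficiently large absolute constants. Set $\widehat\beta_0=\check\beta=0$ and play round 1 greedily. For $n=1,2,4,\dots$, run the following epoch.

1. Let $\widehat P$ be the empirical distribution of the first $n$ menus. Define $\widehat\Sigma_\mu$ and $\widehat W$ from $\widehat P$.
2. Call $\mu$ *feasible* if $n\widehat\Sigma_\mu\succeq2\gamma_nI$. Choose a feasible design that minimizes, within a factor of two,
$$J(\mu)=\int\|\theta-\check\beta\|_{\widehat P}\,d\mu(\theta)+\kappa\,\widehat W(n\widehat\Sigma_\mu).$$
If none is feasible, take $\mu=\delta_0$.
3. In rounds $t=n+1,\dots,2n$, draw $\widehat\beta_{t-1}\sim\mu$ independently and play greedily.
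4. Let $G=\sum_tX_{a_t,t}X_{a_t,t}^\top$, summed over this epoch. Set $\check\beta=G^{-1}\sum_tX_{a_t,t}Y_t$ if $G\succeq dI$, and $\check\beta=0$ otherwise.

*Discussion of the algorithm.* Unselected contexts are used to predict what each estimate would select and what it would cost. No reward is imputed. The algorithm needs no knowledge of $P$, $\phi$ or $T$.

## 5 MAIN RESULTS

**Assumption 1 (Boundedness).** $\|X_{i,t}\|_2\le1$ and $\|\beta^*\|_2\le1$.

**Assumption 2 (Noise).** The pairs $(\mathcal X_t,(\eta_{i,t})_i)$ are independent over rounds, and $\mathbb E[e^{s\eta_{i,t}}\mid\mathcal X_t]\le e^{s^2/2}$ for all $s$.

**Assumption 3 (Contexts).** The menus have a common law $P$ with $\mathbb E[N^{-1}\sum_iX_iX_i^\top]\succeq\phi^2I$, where $\phi>0$.

*Discussion of the assumptions.* These are the assumptions of KPO, with unit noise level and noise independent over rounds. They imply $\phi^2\le1/d$ and
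$$\phi^2\|y\|_2\le\|y\|_P\le\|y\|_2.\tag{1}$$
We state matching bounds for horizons
$$T\ge C\ell^2\phi^{-8}\log^4(NT).\tag{H}$$
KPO require the same power of $\phi$ for their leading term to dominate.

### 5.1 A Counterexample for `HyRan Bandit`

**Proposition 5.1.** *Let every menu be $(e_1,-e_1,\dots,e_d,-e_d)$, so that $\phi^2=1/d$, and let $\beta^*=e_2$. Then `HyRan Bandit`, with estimates initialized at zero, has $R(T)=T$. This holds for every subsampling probability, every regularization and both imputation estimators of KPO.*

*Proof.* Suppose only $\pm e_1$ have been played and all estimates so far are multiples of $e_1$. Every Gram matrix is diagonal. For $j\ge2$, the pseudo-rewards used for $\pm e_j$ are their imputed means, which are zero. Hence the next ridge, imputation and `HyRan` estimates are multiples of $e_1$, and the next arm is $\pm e_1$. The claim follows by induction. ∎

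This contradicts Theorem 5.1 of KPO. Their proof treats $1-\mathbb I(h_\tau=i)/\pi_{i,\tau}$ as centered given $\Psi_t=\{\tau\le t:h_\tau=a_\tau\}$. For $\tau\in\Psi_t$, however, it equals 1 for every unselected arm.

### 5.2 Max-Residual Bound of `MenuDesign`

**Theorem 5.2.** *Under Assumptions 1–3, `MenuDesign` satisfies, for every $T$,*
$$\mathbb E M(T)\le C\,T\,v_T(\beta^*)+C\,d\ell\phi^{-2}\log^2(NT).$$
*Under (H), the first term dominates up to an absolute constant.*

### 5.3 Matching Lower Bound

**Theorem 5.3.** *Fix any $P$ satisfying Assumptions 1 and 3, and any $\|\beta\|_2\le1/2$. Assume (H) and standard Gaussian noise. Then $\mathcal B=\{\beta^*:\|\beta^*-\beta\|_P\le100\,v_T(\beta)\}$ lies in the unit ball. Even when $P$, $\beta$ and $T$ are known,*

*(a) every greedy learner has $\sup_{\beta^*\in\mathcal B}\mathbb EM(T)\ge Tv_T(\beta)/26$;*

*(b) every learner has $\sup_{\beta^*\in\mathcal B}\mathbb E[R(T)+M(T)]\ge Tu_T(\beta)/26$.*

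*Discussion of the bounds.* We have $v_T(\beta^*)\le101v_T(\beta)$ on $\mathcal B$. Therefore the minimax max-residual of greedy learners on $\mathcal B$ is $\Theta(Tv_T(\beta))$, with absolute constants. The lower bound uses a nearly optimal design to define a prior. A learner that did too well under this prior could be mixed with that design to improve it.

### 5.4 Optimal Rates

We first fix the instance and let $T$ grow.

**Theorem 5.4.** *Fix $P$ and $\beta$. Let $\Sigma^*=\mathbb E\sum_{i\text{ optimal}}X_iX_i^\top$.*

*(a) If $\Sigma^*\succ0$, then $Tu_T(\beta)$ and $Tv_T(\beta)$ are $\Theta(\sqrt T)$.*

*(b) Otherwise both are $\omega(\sqrt T)$. If the positive reward gaps are also bounded away from zero, both are $\Theta(T^{2/3})$.*

For a class $\mathcal P$ of menu distributions, let $\mathfrak M_T(\mathcal P)=\inf\sup\mathbb E[R(T)+M(T)]$. The infimum is over all learners, and the supremum is over $P\in\mathcal P$ and all admissible parameters and noise. The greedy learner `MenuDesign` attains every upper bound below.

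**Theorem 5.5.** *Let $\phi^2\le1/(4d)$ and assume (H). For the class of all $P$ satisfying Assumptions 1 and 3,*
$$c\,(d\ell)^{1/3}T^{2/3}\le\mathfrak M_T\le C\,(d\ell)^{1/3}T^{2/3}.$$
*The lower bound uses one distribution, depending only on $d$ and $N$.*

**Corollary 5.6.** *Fix that distribution and the subsampling probability, and let $V_t$ be the hybrid Gram matrix of KPO. Suppose that for every $\beta^*$, with probability $1-O(1/T)$, a greedy learner has $\|\widehat\beta_t-\beta^*\|_{V_t}\le\rho_T$ for all $t\le T$ after $O(\log T)$ initial rounds. Then $\rho_T=\Omega(T^{1/6})$.*

*Proof.* The matrix Chernoff bound gives $\lambda_{\min}(V_t)=\Omega(t)$ after $O(\log T)$ rounds, with probability $1-1/T$. Shrinking each estimate radially into the unit ball preserves the actions and does not increase its Euclidean error. The resulting learner has $\mathbb EM(T)=O(\rho_T\sqrt T+\log T)$. Apply Theorem 5.5. ∎

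KPO claim $\rho_T=O(\sqrt{d\log T})$, so changing the estimator cannot recover their bound.

We say that the arms are *conditionally i.i.d.* if $X_1,\dots,X_N$ are i.i.d. given a latent variable. An example is a random user who is shown $N$ independently sampled items. No density or symmetry is assumed.

**Theorem 5.7.** *Let $\phi^2\le1/(4d)$ and assume (H). Restrict the class in Theorem 5.5 to conditionally i.i.d. arms. Up to factors depending only on $N$,*
$$
\mathfrak M_T\asymp
\begin{cases}
\sqrt{dT\log\dfrac1{d\phi^2}}, & N=2,\\[3mm]
\min\Big\{T\,(d/T)^{\frac N{3N-2}},\ \ T\,(\phi^2T)^{-\frac N{3N-3}},\ \ \phi^{2-N}\sqrt T\Big\}, & N\ge4.
\end{cases}
$$
*For $N=3$ the second formula holds with an extra factor $\log(2d)$ in the upper bound.*

*Discussion of the rates.* With two arms, the rate $\sqrt{dT\log T}$ claimed by KPO is attainable, and it is exact when $d\phi^2$ is polynomially small in $T$. With three arms, the value can already be $d^{3/7}T^{4/7}$. For $N\ge4$ and $T\to\infty$, the coefficient of $\sqrt T$ is of order $\phi^{2-N}\ge d^{N/2-1}$. The number of arms therefore enters the exponent of the dimension.

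## 6 CONCLUSION

A design problem determines how well a greedy learner can predict all arms. Bounding regret by the max-residual gives order $\sqrt T$ exactly when the optimal arms already reveal every direction. Otherwise the learner must make its estimate inaccurate in order to explore, and past menus suffice to do so optimally.

## A MISSING PROOFS

### A.1 Technical lemmas

We use three published results.

**(F1) Talagrand's comparison** (Vershynin, 2018, Corollary 8.6.3). There is an absolute $C_1\ge1$ such that, if $\mathbb Ee^{y^\top\zeta}\le e^{\|y\|_2^2/2}$ for all $y$, then $\mathbb E\|\zeta\|\le C_1\mathbb E\|g\|$ for every norm.

**(F2) Relative VC bound** (from Boucheron et al., 2005, Theorem 5.1). Consider $n$ i.i.d. samples and a class of events with shatter function $\Pi$. With probability at least $1-\delta$, every event satisfies $P\le2\widehat P+x$ and $\widehat P\le2P+x$, where $x=4\log(8\Pi(2n)/\delta)/n$.

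**(F3) Matrix Chernoff bound** (Tropp, 2012). Suppose independent positive semidefinite matrices have norm at most $L$ and means summing to $I_d$. Their sum dominates $I/2$ with probability at least $1-de^{-1/(8L)}$.

**Lemma A.1.** *Let $A\succ0$ and $\xi\sim\mathcal N(0,A^{-1})$.*

*(a) $\mathbb E\|\xi+y\|_P\ge W(A)$ for all $y$. The function $W$ is nonincreasing, and $W(sA)=W(A)/\sqrt s$.*

*(b) $\mathbb E\|\xi\|_P^2\le3W(A)^2$.*

*(c) If $A$ is random with eigenvalues bounded away from $0$ and $\infty$, then $\mathbb EW(A)\ge W(\mathbb EA)$.*

*(d) For a set $H$ of $k$ coordinates, $\mathbb E\|\xi_H\|_2\ge ck\,(\sum_{j\in H}A_{jj})^{-1/2}$. In particular, $u_n\ge cd\phi^2/\sqrt n$.*

*Proof.* (a) Use symmetry and $2\|\xi\|_P\le\|\xi+y\|_P+\|\xi-y\|_P$. Monotonicity follows by adding an independent Gaussian.

(b) Let $L$ be the Lipschitz constant of the norm $g\mapsto\|A^{-1/2}g\|_P$. This norm dominates $|y^\top g|$ for some $\|y\|_2=L$, so $L^2\le\frac\pi2W(A)^2$. The Gaussian Poincaré inequality bounds its variance by $L^2$.

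(c) Put $\bar A=\mathbb EA$ and $B=\bar A^{-1/2}A\bar A^{-1/2}$. Then $W(A)=\mathbb E_g\|\bar A^{-1/2}B^{-1/2}g\|_P$. Since $x^{-1/2}\ge(3-x)/2$ and $\mathbb EB=I$, the matrix $F=\mathbb EB^{-1/2}$ satisfies $F\succeq I$, and hence $F^2\succeq I$. Jensen's inequality and (a) give $\mathbb EW(A)\ge\mathbb E\|\bar A^{-1/2}Fg\|_P\ge W(\bar A)$.

(d) Use $\|\xi_H\|_2\ge k^{-1/2}\sum_{j\in H}|\xi_j|$, the inequality $(A^{-1})_{jj}\ge1/A_{jj}$, and convexity of $x^{-1/2}$. The last claim follows from (1) and $\operatorname{tr}\Sigma_\nu\le1$. ∎

**Lemma A.2.** *Fix a menu, a vector $\beta$ and $Q\succeq0$. For $\xi\sim\mathcal N(0,Q)$,*
$$\sqrt{2/\pi}\,\max_i\|X_i\|_Q\le\mathbb E\max_i|X_i^\top\xi|\le C\sqrt{\ell\,\mathbb E\|X(\beta+\xi)\|_Q^2}+4\|\beta\|_2.$$

*Proof.* The first inequality is immediate. Let $h(\xi)=\max_iX_i^\top\xi$. By symmetry, the middle term is at most $2\mathbb E|h(\xi)|$. Greedy selection gives $0\le h(\xi)-X(\beta+\xi)^\top\xi\le2\|\beta\|_2$.

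Let $\Gamma=\max_i|X_i^\top\xi|/\|X_i\|_Q$, with $0/0=0$. This is a maximum of at most $N$ absolute standard Gaussians. It is also at most $\|g\|_2$ when $\xi=Q^{1/2}g$. Thus $\mathbb E\Gamma^2\le C\ell$. Apply Cauchy–Schwarz to $|X(\beta+\xi)^\top\xi|\le\Gamma\|X(\beta+\xi)\|_Q$. ∎

**Lemma A.3.** *Some design $\mu_e$ on the unit ball has $\Sigma_{\mu_e}\succeq\sigma_0I$, where $\sigma_0=c\phi^2/\ell\le\phi^2$. Moreover, $v_n(\beta)\le C(d\ell/n)^{1/3}$ whenever $n\ge d\ell$ and $\|\beta\|_2\le1$.*

*Proof.* The closure $\mathcal S$ of $\{\Sigma_\mu\}$ is compact and convex. For $Q\succeq0$ of trace one, Lemma A.2 with $\beta=0$ gives
$$\operatorname{tr}(Q\Sigma_{\mathcal N(0,Q)})\ge(c/\ell)\,\mathbb E\max_i\|X_i\|_Q^2\ge c\phi^2/\ell.$$
By the minimax theorem, some member of $\mathcal S$ has smallest eigenvalue at least $c\phi^2/\ell$. Approximate it by a design, and rescale the estimates into the unit ball.

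Following Kiefer and Wolfowitz (1960), let $S$ maximize $\log\det$ on $\mathcal S$. First-order optimality gives $\operatorname{tr}(S^{-1}\Sigma_\mu)\le d$ for all $\mu$. Lemma A.2 with $Q=S^{-1}$ then gives $W(S)\le C\sqrt{d\ell}$. Hence some design $\mu_D$ on the unit ball has $W(\Sigma_{\mu_D})\le C\sqrt{d\ell}$.

The design $(1-q)\delta_\beta+q\mu_D$ has value at most $2q+C\sqrt{d\ell/(nq)}$. Take $q=(d\ell/n)^{1/3}$. ∎

**Lemma A.4.** *There is an event $\mathcal G_n$, determined by the first $n$ menus and of probability at least $1-n^{-2}$, on which*
$$n\Sigma_\mu\preceq2n\widehat\Sigma_\mu+\gamma_nI,\qquad\|y\|_P\le2\|y\|_{\widehat P}+\gamma_n\|y\|_2/n$$
*for all $\mu$ and $y$. Both inequalities also hold on $\mathcal G_n$ with $P$ and $\widehat P$ exchanged.*

*Proof.* Consider the events $\{|X(\theta)^\top y|>s\}$ and $\{\max_i|X_i^\top y|>s\}$. On $2n$ menus, they are determined by the signs of at most $2n(N^2+2N)$ linear functions of $(\theta,y,s)\in\mathbb R^{2d+1}$. Hence $\log\Pi(2n)\le Cd\log(2Nn)$. Apply (F2). For unit $y$, integrate over $s\in[0,1]$ against $2s\,ds$ and $ds$, respectively. Finally, average over $\theta\sim\mu$. ∎

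**Lemma A.5.** *Let $Z_1,\dots,Z_N\in[0,b]$ be conditionally i.i.d., with $\mathbb E\min_iZ_i^2\le m$.*

*(a) If $b=1$, then $(\mathbb EZ_1^2)^N\le m$.*

*(b) If $N\ge3$, then $\mathbb EZ_1\le3b^{1-2/N}m^{1/N}$.*

*(c) If $N=2$ and $0<m\le b^2$, then $\mathbb EZ_1\le\sqrt m\,\big(1+\sqrt{\log(b/\sqrt m)}\big)$.*

*Proof.* Let $p(s)=\mathbb P(Z_1>s)$. Jensen's inequality gives $\mathbb P(\min_iZ_i>s)\ge p(s)^N$, so $\int_0^b2s\,p(s)^Nds\le m$. Another application of Jensen gives (a). For (b), integrate $p(s)\le(m/s^2)^{1/N}$. For (c), use $p\le1$ below $\sqrt m$, and Cauchy–Schwarz with weight $2s$ above it. ∎

### A.2 Proof of Theorem 5.2

In the epoch of length $n$, let $\mathsf e_n=\mathbb E\|\check\beta-\beta^*\|_P$ be the error of the center in use. Let $m_n$ be the expected max-residual per round. Write $J$ for the objective of the chosen design, with $J=0$ if none is feasible. Abbreviate $\gamma=\gamma_n$ and $v_n=v_n(\beta^*)$.

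**[Step 1. Least squares]** Condition on earlier epochs, all menus, and the current epoch's draws. The epoch's actions are then fixed, and its noises remain independent and sub-Gaussian. If $G\succeq dI$, the new center has error $G^{-1/2}\zeta$, with $\zeta$ as in (F1). Its conditional mean error is thus at most $C_1W(G)$ in $\|\cdot\|_P$, and at most $\sqrt{\operatorname{tr}G^{-1}}\le1$ in $\|\cdot\|_2$. The Euclidean bound of 1 also holds when the center is set to zero.

**[Step 2. A bound for every epoch]** If a feasible $\mu$ exists, every unit $y$ has $\|y\|_{\widehat P}\ge y^\top\widehat\Sigma_\mu y\ge2\gamma/n$. Therefore $\|\cdot\|_P\le n\|\cdot\|_{\widehat P}$, and on $\mathcal G_n$ we have $\|\cdot\|_P\le3\|\cdot\|_{\widehat P}$.

Rescaling a feasible design into the unit ball shows that $J\le2(1+\|\check\beta\|_2+\kappa)$. By Step 1, $\mathbb E[J\mid\text{menus}]\le C$. Consequently,
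$$m_n\le\mathsf e_n+3\,\mathbb E[J\mathbb I(\mathcal G_n)]+C/n+\mathbb P(\text{no feasible design})\le C.\tag{2}$$

**[Step 3. A comparison design]** Suppose $n_0\le n\le T$, where $n_0=10\gamma_T/\sigma_0$, and work on $\mathcal G_n$. By (1), $\|\cdot\|_{\widehat P}\le3\|\cdot\|_P$.

Let $\mu^*$ have value at most $2v_n$. Put $\alpha_n=5\gamma/(n\sigma_0)\le1/2$ and $\mu'=(1-\alpha_n)\mu^*+\alpha_n\mu_e$. Then $n\Sigma_{\mu'}\succeq5\gamma I$, so Lemma A.4 gives $\widehat\Sigma_{\mu'}\succeq\frac25\Sigma_{\mu'}$. Hence $\mu'$ is feasible and $\widehat\Sigma_{\mu'}\succeq\frac15\Sigma_{\mu^*}$. It follows that
$$J\le2J(\mu')\le6\|\check\beta-\beta^*\|_P+12\alpha_n+28\kappa v_n.\tag{3}$$
Since $\alpha_n\ge1/n$, (2) now gives $m_n\le C(\mathsf e_n+\alpha_n+v_n)$.

**[Step 4. Contraction]** On $\mathcal G_n$, the chosen design satisfies $n\Sigma_\mu\succeq n\widehat\Sigma_\mu/4\succeq\gamma I/2$. By (F3), except with conditional probability $de^{-\gamma/16}\le n^{-2}$,
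$$G\succeq n\widehat\Sigma_\mu/8\succeq dI,\qquad\text{and so}\qquad W(G)\le9J/\kappa.$$
Take $\kappa=216C_1$. Step 1 and (3) yield
$$2n\,\mathsf e_{2n}\le\tfrac12n\,\mathsf e_n+Cn(\alpha_n+v_n).$$

**[Step 5. Summation]** Epochs with $n<n_0$ contribute at most $Cn_0$, by (2). The first later epoch has $n\mathsf e_n\le2n_0$. Also $n\alpha_n\le n_0$, and homogeneity of $W$ gives $nv_n\le\sqrt{nT}\,v_T$. Summing over powers of two gives $\mathbb EM(T)\le CTv_T+Cn_0\log(2T)$, which is the claimed bound.

Under (H), $d\ell\phi^{-2}\log^2(NT)\le d\phi^2\sqrt T\le CTv_T$, by Lemma A.1(d). ∎

### A.3 Proof of Theorem 5.3

Lemma A.3, (H) and $d\le\phi^{-2}$ give $100v_T\le\phi^2/2$. By (1), $\mathcal B$ lies in the unit ball.

We prove both parts together. For (a), put $s=v_T(\beta)$. For (b), put $s=u_T(\beta)$ and read "selection rule" for "design". Let $Tm$ be the supremum in the statement.

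**[Step 1. The prior]** Choose a design $\mu_0$ with cost $c_0$ and width $w_0=W(A)$, where $A=T\Sigma_{\mu_0}$, such that $c_0+w_0\le4s/3$. Draw
$$\beta^*=\beta+\xi,\qquad\xi\sim\mathcal N(0,(4A)^{-1}).$$
Then $\mathbb E\|\xi\|_P=w_0/2\le2s/3$. The event $E=\{\|\xi\|_P\le100s\}$ has probability at least $0.99$ and implies $\beta^*\in\mathcal B$.

**[Step 2. The learner's design]** Let $\bar\mu$ be the learner's design, averaged over rounds and histories conditionally on $E$. In (a), it is the conditional law of $\widehat\beta_{t-1}$ at a uniformly random round. Costs are 1-Lipschitz in the parameter, so its cost at $\beta$ is at most
$$m+\mathbb E[\|\xi\|_P\mid E]\le m+w_0/2.$$
Let $G=\sum_{t\le T}X_{a_t,t}X_{a_t,t}^\top$. Each menu is independent of the parameter and the past, so $\mathbb E[G\mid E]=T\Sigma_{\bar\mu}$.

**[Step 3. Its information]** Project each estimate radially onto the $\|\cdot\|_P$-ball of radius $100s$ around $\beta$. On $E$, this at most doubles its error. Off $E$, the new error is at most $2\|\xi\|_P$. By Lemma A.1(b), the average Bayes error of the projected estimates is at most
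$$2m+\frac{2\,\mathbb E\|\xi\|_P^2}{100s}\le2m+0.027s.$$
Given the entire history and the learner's randomness, the posterior is Gaussian with precision $4A+G$. By Lemma A.1(a), every estimate has Bayes error at least $\mathbb EW(4A+G)$. Applying Lemma A.1(c) conditionally on $E$ gives
$$0.99\,W(4A+T\Sigma_{\bar\mu})\le2m+0.027s.$$

**[Step 4. Mixing the designs]** The design $\mu_1=(\mu_0+\bar\mu)/2$ satisfies $T\Sigma_{\mu_1}\succeq(4A+T\Sigma_{\bar\mu})/8$. Its value is at least $s$. Since $\sqrt8/0.99<3$,
$$s\le\tfrac12(c_0+m+w_0/2)+3(2m+0.027s)\le0.75s+6.5m.$$
Thus $m\ge s/26$. ∎

### A.4 Proof of Theorem 5.4

(a) Use the design $\theta=\beta+sg$ and let $s\downarrow0$. Its cost tends to zero. Its information tends to the second moment $\Sigma'$ of the optimal arm that maximizes $X_i^\top g$. Every vertex of the convex hull of the optimal arms is selected with positive probability. Hence $\Sigma'$ and $\Sigma^*$ have the same kernel. Therefore $v_n\le W(\Sigma')/\sqrt n$ with $W(\Sigma')<\infty$. Lemma A.1(d) gives the lower bound.

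(b) Let $y$ be a unit vector in the kernel of $\Sigma^*$. Let $\Delta$ be the smallest positive gap in the menu, or $\infty$ if there is none. For a rule $\nu$ with regret $r$, and any $s>0$,
$$y^\top\Sigma_\nu y\le\mathbb P(\Delta<s)+r/s,\qquad W(n\Sigma_\nu)\ge\frac{c\phi^2}{\sqrt{n\,y^\top\Sigma_\nu y}}.$$
For nearly optimal rules, $r\to0$ by Lemma A.3. Thus $y^\top\Sigma_\nu y\to0$, and $\sqrt n\,u_n\to\infty$. If $\Delta\ge s$ almost surely, then
$$u_n\ge\inf_{r>0}\big\{r/2+c\phi^2\sqrt{s/(nr)}\big\}=\Omega(n^{-1/3}).$$
Lemma A.3 gives the matching upper bound. ∎

### A.5 Proof of Theorem 5.5

The upper bound follows from Theorem 5.2, Lemma A.3 and $R(T)\le2M(T)$.

For the lower bound, let $\lfloor N/2\rfloor$ arms equal $e_1$. Let the others be independent and uniform on the unit sphere of $e_1^\perp$. The average second moment dominates $I/(3d)$. Take $\beta=e_1/2$.

Write the random arms as normalized Gaussians $g_i/\|g_i\|_2$. For a unit $y\perp e_1$, choose $i$ maximizing $|g_i^\top y|$. With probability bounded below, $(g_i^\top y)^2\ge c\log(2N)$ and the independent remaining part of $g_i$ has squared norm at most $2d$. Hence every $y\in\mathbb R^d$, with component $y_\perp$ orthogonal to $e_1$, satisfies
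$$\|y\|_P\ge c\sqrt{\ell/d}\,\|y_\perp\|_2.$$

A rule with regret $r$ selects a random arm with probability $2r$, so $\sum_{j\ge2}(\Sigma_\nu)_{jj}=2r$. Lemma A.1(d) gives $W(T\Sigma_\nu)\ge c\sqrt{d\ell/(Tr)}$. Minimizing over $r$ yields $u_T\ge c(d\ell/T)^{1/3}$. Apply Theorem 5.3(b). ∎

### A.6 Proof of Theorem 5.7

By Theorems 5.2 and 5.3, it suffices to bound $v_T$ above on all instances and $u_T$ below on one. Here $\lesssim$ and $\asymp$ hide factors depending only on $N$. For $N\ge3$, put
$$\epsilon_1=(d/T)^{1/(3N-2)},\qquad\epsilon_2=(\phi^2T)^{-1/(3N-3)}.$$
After division by $T$, the three terms of the theorem are
$$\epsilon_1^N,\qquad\epsilon_2^N,\qquad\phi^{2-N}/\sqrt T=\epsilon_2^N(\epsilon_2/\phi^2)^{(N-3)/2}.\tag{4}$$
Also $\epsilon_1^{3N-2}=d\phi^2\epsilon_2^{3N-3}$, so $\epsilon_1$ lies between $d\phi^2$ and $\epsilon_2$. The middle term is therefore needed only when $\phi^2\le\epsilon_2\le d\phi^2$.

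**[Step 1. Information without exploration]** Let $\Sigma_0=\Sigma_{\delta_\beta}$ have eigenvalues $\lambda_1\le\dots\le\lambda_d$. Apply Lemma A.5(a) to the lengths of the arms' projections on the first $k$ eigenvectors. This gives $k\lambda_k\ge(k\phi^2)^N$, that is,
$$\lambda_k\ge L_k:=k^{N-1}\phi^{2N}.$$

For powers of two $j\le d$, let $Q_j$ project on the eigenvectors with indices in $[j,2j)$. Put $z_j(x)=\|\Sigma_0^{-1/2}Q_jx\|_2$. Then $z_j(X_i)\le L_j^{-1/2}$ and
$$\mathbb E\min_iz_j(X_i)^2\le\mathbb Ez_j(X(\beta))^2\le j.$$
Lemma A.5 yields
$$
\mathbb Ez_j(X_1)\lesssim
\begin{cases}
\sqrt{j\log(1/(j\phi^2))},&N=2,\\
\phi^{2-N}j^{(3-N)/2},&N\ge3.
\end{cases}\tag{5}
$$
The design $\delta_\beta$ gives $v_T\le NT^{-1/2}\sum_j\mathbb Ez_j(X_1)$. Summing (5) proves the upper bound for $N=2$. It also gives the third term of (4), with a factor $\log(2d)$ when $N=3$. For $N=3$, the second and third terms coincide.

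**[Step 2. An exploring design]** Let $N\ge3$ and $b\in(0,1]$. There is a design satisfying
$$\mu=(1-b/2)\,\delta_\beta+(b/2)\,\mathcal N\big(\beta,(16/b)^2A^{-1}\big),\qquad A=T\Sigma_\mu.$$
Indeed, the induced map on $\{\Sigma\succeq\Sigma_0/2:\operatorname{tr}\Sigma\le1\}$ is continuous, because nondegenerate Gaussians vary continuously in total variation. Brouwer's theorem gives a fixed point.

Put $w=\max_i\|X_i\|_{A^{-1}}$. The cost of $\mu$ is $8W(A)$, so $v_T\le9W(A)\lesssim\mathbb Ew$.

Let $\theta$ follow the Gaussian component. On menus with $w>b$, Lemma A.2 gives $w^2\lesssim\mathbb E_\theta\|X(\theta)\|_{A^{-1}}^2$. Define
$$S=(b/2)\,\mathbb E[X(\theta)X(\theta)^\top\mathbb I(w>b)],\qquad D=\operatorname{tr}(\Sigma_\mu^{-1}S).$$
Then $\Sigma_\mu\succeq\Sigma_0/2+S$, so $D\le d$. Markov's inequality gives $\operatorname{tr}S\le\mathbb Ew/2$. Using $w\le w^2/b$ on $\{w>b\}$, we obtain
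$$\mathbb Ew\lesssim\mathbb E\min\{w,b\}+\frac D{Tb^2}.\tag{6}$$

Since $A\succeq T\Sigma_0/2$, we have $\mathbb E\min_i\|X_i\|_{A^{-1}}^2\le2d/T$. By Lemma A.5(b), the first term of (6) is $\lesssim b^{1-2/N}(d/T)^{1/N}$. Taking $b=\epsilon_1^{N-1}$ proves $v_T\lesssim\epsilon_1^N$.

**[Step 3. The middle regime]** Let $N\ge4$ and $\phi^2\le\epsilon_2\le d\phi^2$. Choose a power of two $k$ with $\epsilon_2/2<k\phi^2\le\epsilon_2$.

Let $x_i$ be the eigenvalues of $2\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$. Then $D\le\sum_ix_i/(1+x_i)$. Bound the largest $k-1$ terms by 1. The remaining $x_i$ sum to at most the trace of this matrix on the span of eigenvectors $k,\dots,d$ of $\Sigma_0$. Hence
$$D\le k+2\operatorname{tr}S/\lambda_k\le k+\mathbb Ew/L_k.$$

In the first term of (6), apply Lemma A.5(b) to the first $k-1$ eigendirections, and apply (5) to the blocks $j\ge k$. This gives
$$\mathbb Ew\lesssim b^{1-2/N}(k/T)^{1/N}+\frac{\phi^{2-N}k^{(3-N)/2}}{\sqrt T}+\frac{k+\mathbb Ew/L_k}{Tb^2}.$$
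Take $b^2=C_N/(TL_k)$, with $C_N$ large enough to absorb the last occurrence of $\mathbb Ew$. Then
$$v_T\lesssim(k\phi^2)^N+\frac{(k\phi^2)^{(3-N)/2}}{\sqrt{\phi^2T}}\asymp\epsilon_2^N.$$
If this choice has $b>1$, then $\epsilon_2\gtrsim1$, because $TL_k\asymp\epsilon_2^{2-2N}$. The same bound then follows from Lemma A.3.

**[Step 4. Hard distributions]** Fix $1\le k\le d$ and a random variable $Z\in[0,1]$. Each arm is an independent copy of
$$X=ZU+(1-Z)U',$$
where $Z,U,U'$ are independent and are specified as follows.

- If $k\ge2$, then $U=(e_1\pm e_K)/\sqrt2$, with a fair sign and $K$ uniform on $\{2,\dots,k\}$. If $k=1$, then $U=e_1$ and $K=1$.
- The vector $U'$ is uniform on $\{e_{k+1},\dots,e_d\}$, or is zero if $k=d$.

Take $\beta=-e_1/2$. The mean reward is $-Z$ times a constant that is at least $1/3$. Put $q=\mathbb E\min_iZ_i^2$. Under a rule with regret $r$, the selected value of $Z$ exceeds $\min_iZ_i$ by at most $3r$ in expectation. Its second moment is therefore at most $q+6r$, so
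$$\sum_{j\le k}(\Sigma_\nu)_{jj}\le q+6r.$$
For any $A\succ0$, we have $\|X\|_{A^{-1}}\ge Z/\sqrt{2A_{KK}}$. Jensen's inequality gives $W(T\Sigma_\nu)\ge c\,\mathbb EZ\sqrt{k/(T(q+6r))}$. Considering $r\le q$ and $r>q$ separately,
$$u_T\ge c\min\Big\{\mathbb EZ\sqrt{\frac k{Tq}},\ \Big(\frac{k(\mathbb EZ)^2}T\Big)^{1/3}\Big\}.\tag{7}$$

**[Step 5. Choosing the parameters]** For $N\ge3$, let $Z$ be Bernoulli with mean $\epsilon\in[2k\phi^2,1/2]$. Assumption 3 holds, and $q=\epsilon^N$. Substituting the following choices into (7) gives the three terms of (4).

| Regime | $k$ | $\epsilon$ | Lower bound on $u_T$ |
|---|---|---|---|
| $\epsilon_2>d\phi^2$ | $d$ | $\min\{2\epsilon_1,1/2\}$ | $\epsilon_1^N$ |
| $\phi^2\le\epsilon_2\le d\phi^2$ | $\lfloor\epsilon_2/\phi^2\rfloor$ | $2k\phi^2$ | $\epsilon_2^N$ |
| $\epsilon_2<\phi^2$ | $1$ | $2\phi^2$ | $\phi^{2-N}/\sqrt T$ |

For $N=2$, take $k=d$ and $a=2d\phi^2$. Let $\mathbb P(Z>s)=\min\{1,a/s\}$ for $0<s<1$. Since $\mathbb EZ^2\ge a$, Assumption 3 holds. With $\Lambda=1+\log(1/a)$, we have $\mathbb EZ=a\Lambda$ and $q\le2a^2\Lambda$. By (H), $Ta^4\ge d$. Both terms in (7) are therefore at least $c\sqrt{d\Lambda/T}$. ∎

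## B LIMITATIONS

1. The lower bounds concern the max-residual, alone or added to regret. They do not rule out $\tilde O(\sqrt{dT})$ regret by other arguments.
2. `MenuDesign` establishes statistical optimality. We give no efficient method for solving its design problem.
3. The characterization for every distribution is for greedy learners. For unrestricted learners, we prove matching rates only in the cases of Section 5.4. In Theorem 5.7, the constants depend on $N$, and a factor $\log d$ remains open at $N=3$.
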